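\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Superconcentration for Log-Concave Measures by Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an isotropic log-concave random vector in $\R^n$, $n\geq2$, with identically distributed coordinates. We prove that the standard deviation of its largest coordinate is at most $C/\log n$ times its mean. The same holds for every symmetric norm of $X$, and a relative deviation $\varepsilon\leq1$ has probability at most $Cn^{-c\varepsilon}$. The order $1/\log n$ is optimal in this class. No independence, symmetry or uniform convexity of the law is assumed. These results follow from a Talagrand-type inequality for convex Lipschitz functions, valid under every centred log-concave density. Its proof uses the diffusion attached to the moment map.
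\end{abstract}
\maketitle

\section{Introduction}

We start from the basic example of Superconcentration theory (cf. \cite{Cha}), the maximum $M_n=\max_{i\leq n}X_i$ of a random vector $X$. If $X$ is standard Gaussian, the Poincar\'e inequality bounds $\Var(M_n)$ by $1$, while the true order is $1/\log n$. More generally, if the $X_i$ are independent with density proportional to $e^{-|x|^\alpha/\alpha}$, $\alpha\geq1$, then
\begin{equation}\label{eq.alpha}
\Var(M_n)\leq C_\alpha(\log n)^{2/\alpha-2}.
\end{equation}

Tanguy \cite{Tan} derived \eqref{eq.alpha} by transporting the exponential measure, one coordinate at a time. He also compared this method with hypercontractivity, which is the usual route through Talagrand's inequality \cite{Tal,CEL}. The first method captures every exponent $\alpha$ but requires independence. The second tolerates dependence but stops at $1/\log n$, and so misses \eqref{eq.alpha} when $\alpha>2$.

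In the above example $\E[M_n]$ has order $(\log n)^{1/\alpha}$. All the bounds \eqref{eq.alpha} can therefore be written as a single one, from which $\alpha$ has disappeared:
\begin{equation}\label{eq.relative}
\sqrt{\Var(M_n)}\lesssim\frac{\E[M_n]}{\log n}.
\end{equation}
We show that \eqref{eq.relative} only requires a log-concave joint law and uncorrelated, identically distributed coordinates.

Here is our setting. A random vector $X$ in $\R^n$ is called log-concave if its law $\mu$ has a density $e^{-V}$, with $V:\R^n\to\R\cup\{+\infty\}$ convex. Its covariance matrix is denoted by $\Sigma$, and $X$ is isotropic if it is centred and $\Sigma=\Id$. Expectations, variances and the norms $\|\cdot\|_p$ of functions on $\R^n$ refer to $\mu$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

Our first result is a general variance bound.

\begin{thm}\label{thm.var}
Let $1<p\leq2$. Let $X$ be centred and log-concave, and let $f:\R^n\to\R$ be convex and Lipschitz. Then, for every $\ell\geq1$,
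\begin{equation}\label{eq.main}
\Var(f)\leq C_p\bigg(\frac{\E\big[\langle X,\nabla f(X)\rangle^2\big]}{\ell^2}+e^{\ell}\,\|\Sigma\|_{\HS}\sum_{i=1}^n\|\partial_if\|_p^2\bigg),
\end{equation}
where $C_p$ depends only on $p$.
\end{thm}

For suprema of linear forms, it leads to a dimension-free statement in terms of the influences $\E|\partial_if|$.

\begin{thm}\label{thm.dev}
Let $X$ be centred and log-concave with $\Sigma\leq\Id$. Let $f(x)=\sup_{y\in\mathcal K}\langle y,x\rangle$, where $\mathcal K$ is a non-empty subset of the unit ball of $\ell^1_n$. Let $0<\delta\leq1$ be such that $\E|\partial_if|\leq\delta$ for every $i$, and set $m=1+\E[f]$. Then
\[
\Var(f)\leq\frac{Cm^2}{\log^2(e/\delta)},\qquad
\p\big(|f-\E[f]|\geq\varepsilon m\big)\leq C\delta^{c\varepsilon},\quad0<\varepsilon\leq1 .
\]
\end{thm}

For the maximum, $\E|\partial_if|$ is simply $\p(X_i=M_n)$. If $X$ is isotropic with identically distributed coordinates, these probabilities are automatically small, and we obtain \eqref{eq.relative}. A norm is called symmetric if it is invariant under permutations and sign changes of the coordinates.

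\begin{thm}\label{thm.max}
Let $X$ be isotropic and log-concave in $\R^n$, $n\geq2$, with identically distributed coordinates. Let $f$ be either $x\mapsto\max_ix_i$ or a symmetric norm. Then
\[
\sqrt{\Var(f)}\leq\frac{C\,\E[f]}{\log n},\qquad
\p\big(|f-\E[f]|\geq\varepsilon\,\E[f]\big)\leq Cn^{-c\varepsilon},\quad0<\varepsilon\leq1 .
\]
\end{thm}

\begin{rem}
If in addition $\p(X_1>t)\leq2e^{-\gamma t^\alpha}$ for $t\geq0$, with $\alpha\geq1$ and $\gamma>0$, a union bound gives $\E[M_n]\leq C_{\alpha,\gamma}(\log n)^{1/\alpha}$. So \eqref{eq.alpha} holds, with a constant depending on $\alpha$ and $\gamma$, for every such vector. By comparison, the dimension-free Poincar\'e inequality recently established for isotropic log-concave measures \cite{BKL,BaK} gives $\Var(M_n)\leq C$.
\end{rem}

The proof replaces the coordinatewise rearrangement of \cite{Tan} by the moment map, an optimal transport map which is available for dependent coordinates. It defines a metric and a hypercontractive diffusion adapted to $\mu$. In the independent example, one factor $1/\log n$ in the variance comes from the metric and the other from hypercontractivity. In general the metric is neither constant nor diagonal, so that the partial derivatives of $f$ cannot be treated one by one as in the usual proof of Talagrand's inequality. We get around this by letting the metric itself evolve under the semigroup, and by proving an approximate log-convexity property in the two resulting time variables.

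In what follows, $C$ and $c$ denote positive numerical constants whose values may vary from line to line. Dependence on a parameter is shown by a subscript.

\section{Tools and proofs of the main results}

\subsection{Basic facts}\label{sec.basic}

It is enough to prove Theorem \ref{thm.var} in the following \emph{regular case}: the potential $V$ is smooth, its derivatives of order at least two are bounded, $\beta^{-1}\Id\leq D^2V\leq\beta\,\Id$ for some $\beta\geq1$, and $f$ is smooth with bounded derivatives of every positive order. No final estimate will depend on these bounds.

Indeed, convolve $\mu$ with $\mathcal N(0,\eta\,\Id)$, multiply the density by $e^{-\eta|x|^2}$, then normalize and recentre. The new potential has the required properties, because its derivatives of order at least two are expressed through cumulants of uniformly log-concave measures. As $\eta\to0$, the new measure tends to $\mu$ in total variation, with bounded fourth moments. Since $\nabla f$ is bounded, both sides of \eqref{eq.main} converge. Similarly, $f$ can be mollified, which preserves convexity. We remain in the regular case until the end of Section \ref{sec.var}.

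The existence of the moment map is proved in full generality in \cite{CEK}. We need it with two-sided bounds, so we include a short argument.

\begin{lem}\label{lem.moment}
There is a smooth function $\varphi$, with $\beta^{-1}\Id\leq D^2\varphi\leq\beta\,\Id$, such that $\nabla\varphi$ pushes $e^{-\varphi(y)}dy$ forward to $\mu$. All derivatives of $\varphi$ have polynomial growth.
\end{lem}

\begin{proof}
Caffarelli's contraction theorem \cite{Caf} states that the Brenier map from $e^{-U}$ to $e^{-U'}$ is $\sqrt{b/b'}$-Lipschitz if $D^2U\leq b\,\Id$ and $D^2U'\geq b'\,\Id$. Let $\mathcal C$ be the set of $C^{1,1}$ functions with the stated Hessian bounds, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. It is convex, and compact for locally uniform convergence. To $\varphi\in\mathcal C$ associate the Brenier potential from the normalized measure $e^{-\varphi}$ to $\mu$, translated so that its minimum equals $0$ and is attained at $0$. Caffarelli's theorem, applied to the Brenier map and to its inverse, shows that this function belongs to $\mathcal C$. It depends continuously on $\varphi$, by stability and uniqueness of Brenier maps.

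Schauder's fixed point theorem provides $\varphi\in\mathcal C$ and $y_0\in\R^n$ such that $\nabla\varphi(\cdot-y_0)$ pushes the normalized $e^{-\varphi}$ to $\mu$. As $\mu$ is centred, $\int(\nabla\varphi(y)-\nabla\varphi(y-y_0))e^{-\varphi(y)}dy=0$. Taking the scalar product with $y_0$ and using strict convexity, we get $y_0=0$. After adding a constant to $\varphi$,
\begin{equation}\label{eq.MA}
\log\det D^2\varphi=-\varphi+V(\nabla\varphi).
\end{equation}
This equation is uniformly elliptic, and the gradient of its right-hand side grows at most linearly. The interior $C^{2,\alpha}$ and Schauder estimates (cf. \cite{Fig}), rescaled to balls of radius $(1+|y|)^{-1}$, give smoothness and the growth of the derivatives.
\end{proof}

For $x=\nabla\varphi(y)$, set $\tau(x)=D^2\varphi(y)$, and define
\[
Lg=\tr(\tau D^2g)-\langle x,\nabla g\rangle,\qquad
\Gamma(g,h)=\langle\tau\nabla g,\nabla h\rangle=\sum_{k=1}^n\nabla_kg\,\nabla_kh,
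\]
where $\nabla_k=\sum_j(\tau^{1/2})_{kj}\partial_j$. We write $\Gamma(g)=\Gamma(g,g)$. Since $\tau\nabla g$ is the gradient of $g$ in the variable $y$, an integration by parts in $y$ gives $\E[\tau\nabla g]=\E[Xg(X)]$. In other words, $\tau$ is a Stein kernel \cite{Fat}. It follows that
\[
Lg=e^V\operatorname{div}(e^{-V}\tau\nabla g),\qquad \E[g\,Lh]=-\E[\Gamma(g,h)],\qquad \E[\tau]=\Sigma .
\]
The Brascamp--Lieb inequality for $e^{-\varphi}$ reads
\begin{equation}\label{eq.BL}
\Var(g)\leq\E[\Gamma(g)].
\end{equation}

Let $(Z_t)$ be the diffusion with generator $L$ and $(P_t)$ its semigroup. The operators $L$, $P_t$ and $\nabla_k$ act on vectors and matrices entry by entry. All computations take place in the algebra $\mathcal A$ of smooth functions whose derivatives of all orders have polynomial growth. This algebra is stable under $P_t$. Indeed, $L$ has bounded diffusion coefficients and linear drift, so $L^kP_tg=P_tL^kg$ has polynomial growth for every $k$, and interior elliptic estimates apply. As $\mu$ has Gaussian tails, the differentiations and integrations by parts below are justified.

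The Riemannian metric $\tau^{-1}$ is complete. By a theorem of Kolesnikov \cite{Kol} (see also \cite{Kla}), its Bakry--\'Emery curvature with respect to $\mu$ is at least $1/2$. We use three standard consequences (cf. \cite[Chapter 5]{BGL} and \cite[Chapter 2]{Wan}).
\begin{enumerate}
\item[(a)] Hypercontractivity: $\|P_tg\|_4\leq\|g\|_p$ whenever $t\geq t_p:=\log\frac3{p-1}$. Note that $t_p>1$.
\item[(b)] The local logarithmic Sobolev inequality: if $g\in\mathcal A$ and $\inf g>0$, then
\[
P_t(g\log g)-P_tg\log P_tg\leq t\,P_t\big(\Gamma(g)/g\big).
\]
\item[(c)] The derivative formula: for $Z_0=x$, there is a random linear map $Q_t$ from the tangent space at $x$ to that at $Z_t$, which is a contraction for the metric $\tau^{-1}$, such that $d(P_tg)_x(v)=\E_x[dg_{Z_t}(Q_tv)]$ for all $g\in\mathcal A$ and all $v$.
\end{enumerate}

For a field $T$ of positive definite matrices, put
\[
\mathcal R(T)=\sum_k(\nabla_kT)\,T^{-1}(\nabla_kT)\geq0 .
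\]
The evolving metric mentioned in the introduction is $T_r=e^rP_r\tau$. The case $r=0$ of the next lemma is a known computation (cf. \cite{Kla}).

\begin{lem}\label{lem.sub}
For every $r\geq0$, we have $\partial_rT_r=LT_r+T_r\geq\mathcal R(T_r)$ in the sense of symmetric matrices.
\end{lem}

\begin{proof}
Work first in the variable $y$. Lower indices denote derivatives, $(\varphi^{ab})$ is the inverse of $D^2\varphi$, repeated indices are summed, and derivatives of $V$ are evaluated at $\nabla\varphi$. Differentiating \eqref{eq.MA} gives $\varphi^{ab}\varphi_{abi}-V_a\varphi_{ai}=-\varphi_i$. Hence $L=\varphi^{ab}\partial_{ab}-V_a\partial_a$, since the two operators have the same second-order part and agree on the coordinates $x_i=\varphi_i$. A second differentiation gives
\[
L\varphi_{ij}+\varphi_{ij}=\varphi^{ac}\varphi^{bd}\varphi_{abi}\varphi_{cdj}+V_{ab}\varphi_{ai}\varphi_{bj}.
\]
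Thus $L\tau+\tau=\mathcal R(\tau)+\tau(D^2V)\tau\geq\mathcal R(\tau)$. Since $\mathcal R$ is homogeneous of degree one, it remains to prove $\mathcal R(P_r\tau)\leq P_r\mathcal R(\tau)$.

Fix $x$ and $\xi\in\R^n$. Let $(v_k)$ be the orthonormal frame at $x$ corresponding to $(\nabla_k)$, and let $B_k=d\tau_{Z_r}(Q_rv_k)$. By (c), $\nabla_kP_r\tau(x)=\E_x[B_k]$. Since $Q_r$ is a contraction, $\sum_k\langle\tau^{-1}B_k\xi,B_k\xi\rangle\leq\langle\mathcal R(\tau)\xi,\xi\rangle$ at the point $Z_r$. Therefore, for deterministic vectors $\eta_k$,
\[
2\sum_k\langle B_k\xi,\eta_k\rangle-\sum_k\langle\tau(Z_r)\eta_k,\eta_k\rangle\leq\langle\mathcal R(\tau)(Z_r)\xi,\xi\rangle .
\]
Take expectations and choose $\eta_k=(P_r\tau)^{-1}(\nabla_kP_r\tau)\xi$, evaluated at $x$.
\end{proof}

We claim no novelty for the following estimate. As far as we know, it originates in the work of Chen and Klartag on thin shells and of Letwin on quadratic forms (cf. \cite{Let}).

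\begin{lem}\label{lem.HS}
We have $\E\|\tau\|_{\HS}^2\leq2\|\Sigma\|_{\HS}^2$.
\end{lem}

\begin{proof}
For symmetric $B$, diagonalizing $\tau$ shows that $\tr(\tau B\tau^{-1}B)\geq\tr(B^2)$. Hence $\tr(\tau\mathcal R(\tau))\geq\sum_{i,j}\Gamma(\tau_{ij})$. Pair the inequality $L\tau+\tau\geq\mathcal R(\tau)$ with $\tau$, integrate, and use \eqref{eq.BL}:
\[
\E\|\tau\|_{\HS}^2\geq2\sum_{i,j}\E[\Gamma(\tau_{ij})]\geq2\,\E\|\tau\|_{\HS}^2-2\|\Sigma\|_{\HS}^2 .\qedhere
\]
\end{proof}

Together with \eqref{eq.BL}, this gives, for Lipschitz $g$,
\begin{equation}\label{eq.lip}
\Var(g)\leq\sqrt2\,\|\Sigma\|_{\HS}\,\|g\|_{\rm Lip}^2 .
\end{equation}
By the same approximation as above, \eqref{eq.lip} holds for every log-concave vector.

\subsection{Variance bounds}\label{sec.var}

Throughout this section we write
\[
\sigma^2=\Var(f),\qquad b^2=\E\big[\langle X,\nabla f\rangle^2\big],\qquad J=\|\Sigma\|_{\HS}\sum_i\|\partial_if\|_p^2 .
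\]
Let $F_u=P_u(\nabla f)$. This vector field is in general different from $\nabla P_uf$. For $u,r\geq0$, define
\begin{gather*}
a(u,r)=\E\langle T_rF_u,F_u\rangle,\qquad
d(u,r)=\sum_k\E\langle T_r\nabla_kF_u,\nabla_kF_u\rangle,\\
\rho(u,r)=\E\langle\mathcal R(T_r)F_u,F_u\rangle .
\end{gather*}
By Lemma \ref{lem.sub}, $a$ and $d$ are non-decreasing in $r$, and
\begin{equation}\label{eq.rho}
0\leq\rho\leq\partial_ra .
\end{equation}
The symmetry of $L$ gives $\partial_ua=\E\langle(LT_r)F_u,F_u\rangle-2d=\partial_ra-a-2d$. Integrating along $s\mapsto(u+s,r+h-s)$ and using the monotonicity of $d$, we obtain
\begin{equation}\label{eq.energy}
a(u+h,r)+2\int_u^{u+h}d(s,r)\,ds\leq a(u,r+h),\qquad h\geq0 .
\end{equation}

The first step bounds the variance by these quantities. It adapts the $H^{-1}$ inequality of \cite{Kla09,BarK} to the metric $\tau^{-1}$.

\begin{lem}\label{lem.dual}
For every $t>0$,
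\[
\sigma\leq\sqrt{a(t,0)}+\int_0^t\sqrt{d(u,0)}\,du .
\]
\end{lem}

\begin{proof}
Let $g\in\mathcal A$ and $w=\tau\nabla g$, so that $Lg=\operatorname{div}w-\langle\nabla V,w\rangle$. Two integrations by parts give
\[
\|Lg\|_2^2=\E\big[\tr\big((Dw)^2\big)+\langle D^2V\,w,w\rangle\big]\geq\E\tr\big((Dw)^2\big).
\]
The matrix $H=(Dw)\tau$ is the Hessian of $g$ in the variable $y$, hence is symmetric. Consequently
\[
\tr\big((Dw)^2\big)=\tr(\tau^{-1}H\tau^{-1}H)=\sum_k\langle\tau^{-1}\nabla_kw,\nabla_kw\rangle .
\]
Moreover $\E\langle\tau^{-1}w,w\rangle=\E[\Gamma(g)]\leq\|Lg\|_2^2$ by \eqref{eq.BL}. By the Cauchy--Schwarz inequality,
\begin{align*}
-\E[f\,Lg]=\E\langle F_0,w\rangle&=\E\langle F_t,w\rangle+\int_0^t\sum_k\E\langle\nabla_kF_u,\nabla_kw\rangle\,du\\
&\leq\|Lg\|_2\Big(\sqrt{a(t,0)}+\int_0^t\sqrt{d(u,0)}\,du\Big).
\end{align*}
Take $g=\int_0^sP_uf\,du$, for which $-Lg=f-P_sf$, and let $s\to\infty$.
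\end{proof}

Next we estimate $a(u,r)$ for $u=0$ and for $u\geq t_p$. The first bound is the only place where the convexity of $f$ is used.

\begin{lem}\label{lem.ends}
We have
\begin{align}
a(0,r)&\leq Ce^{10r}\Big(\frac{\sigma^2}r+rb^2\Big),\qquad r>0,\label{eq.initial}\\
a(u,r)&\leq\sqrt2\,e^rJ,\qquad u\geq t_p,\ r\geq0.\label{eq.terminal}
\end{align}
\end{lem}

\begin{proof}
By the Cauchy--Schwarz and Jensen inequalities,
\[
a(u,r)\leq e^r\big(\E\|\tau\|_{\HS}^2\big)^{1/2}\sum_i\|P_u\partial_if\|_4^2 .
\]
So \eqref{eq.terminal} follows from Lemma \ref{lem.HS} and (a).

For \eqref{eq.initial}, fix $x$ and $\xi\neq0$, and let $h=\langle\tau\xi,\xi\rangle$. Lemma \ref{lem.sub} and the Cauchy--Schwarz inequality give $Lh+h\geq\langle\mathcal R(\tau)\xi,\xi\rangle\geq\Gamma(h)/h$, that is, $L\log h\geq-1$. Hence, for $\theta>0$, the function $g=h^\theta$ satisfies
\begin{equation}\label{eq.logsub}
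\Gamma(g)/g-Lg\leq\theta g .
\end{equation}
We now use the argument behind strong hypercontractivity for log-subharmonic functions (cf. \cite{GKL}). Let $\phi(\theta)=\theta^{-1}\log P_{r/\theta}(h^\theta)(x)$. With $t=r/\theta$, (b) and \eqref{eq.logsub} give
\[
\theta^2\phi'(\theta)=\frac{P_t(g\log g)-P_tg\log P_tg-tP_tLg}{P_tg}\leq t\theta=r .
\]
Thus $\phi(1)\leq\phi(1/4)+3r$, which means that
\begin{equation}\label{eq.reverse}
\langle T_r(x)\xi,\xi\rangle\leq\big(e^rP_{4r}(h^{1/4})(x)\big)^4 .
\end{equation}

Start the diffusion at $x$. Then $N_t=e^t\langle\xi,Z_t\rangle-\langle\xi,x\rangle$ is a continuous centred martingale with bracket $[N]_t=2\int_0^te^{2s}h(Z_s)\,ds$. By \eqref{eq.logsub}, $s\mapsto e^{s/4}P_s(h^{1/4})(x)$ is non-decreasing. Jensen's inequality on $[4r,5r]$ then yields
\[
\E_x\big[[N]_{5r}^{1/4}\big]\geq r^{1/4}\,\frac1r\int_{4r}^{5r}e^{s/4}P_s(h^{1/4})(x)\,ds\geq r^{1/4}e^rP_{4r}(h^{1/4})(x).
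\]
On the other hand, the Burkholder--Davis--Gundy inequality with exponent $1/2$ and Doob's weak maximal inequality give
\[
\E_x\big[[N]_{5r}^{1/4}\big]\leq C\,\E_x\Big[\sup_{t\leq5r}|N_t|^{1/2}\Big]\leq C\big(\E_x|N_{5r}|\big)^{1/2}.
\]
Since $\E_x|N_{5r}|=2\,\E_x(N_{5r})_+$, we conclude from \eqref{eq.reverse} that
\begin{equation}\label{eq.onesided}
r\,\langle T_r(x)\xi,\xi\rangle\leq C\big(\E_x(N_{5r})_+\big)^2 .
\end{equation}
This is trivially true for $\xi=0$. Choose $\xi=\nabla f(x)$. By convexity, $\langle\xi,Z_t-x\rangle\leq f(Z_t)-f(x)$, so that
\[
(N_t)_+\leq e^t\big(|f(Z_t)-f(x)|+t\,|\langle x,\nabla f(x)\rangle|\big).
\]
Insert this in \eqref{eq.onesided} and integrate in $x$ with respect to $\mu$. By stationarity $\E(f(Z_t)-f(Z_0))^2\leq4\sigma^2$, and \eqref{eq.initial} follows.
\end{proof}

If $\tau$ were constant, $u\mapsto a(u,r)$ would be log-convex by the spectral theorem, and one could interpolate between \eqref{eq.initial} and \eqref{eq.terminal}. Interpolation of this kind is familiar in the Gaussian setting (cf. \cite{Cha}). The next lemma is the key step: it shows that log-convexity survives up to an error, which becomes small if $r$ is allowed to increase.

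\begin{lem}\label{lem.convex}
Let $0<v\leq u$, $r\geq0$, $R>0$ and $r_1=r+R$. Then
\[
a(u,r)\leq\sqrt{a(u-v,r_1)\,a(u+v,r_1)}+\frac1{\sqrt R}\int_{-v}^v\sqrt{d(u+s,r_1)\,a(u-s,r_1)}\,ds .
\]
\end{lem}

\begin{proof}
Fix $r'\in[r,r_1]$. Write $T=T_{r'}$, $F^\pm=F_{u\pm s}$ and $\chi(s)=\E\langle TF^+,F^-\rangle$. When we integrate by parts, the terms $\langle T\nabla_kF^+,\nabla_kF^-\rangle$ cancel:
\begin{align*}
\chi'(s)&=\E\langle T\,LF^+,F^-\rangle-\E\langle TF^+,LF^-\rangle\\
&=\sum_k\E\langle(\nabla_kT)F^+,\nabla_kF^-\rangle-\sum_k\E\langle(\nabla_kT)F^-,\nabla_kF^+\rangle .
\end{align*}
By the Cauchy--Schwarz inequality for the dual norms given by $T^{-1}$ and $T$,
\[
|\chi'(s)|\leq\sqrt{\rho(u+s,r')\,d(u-s,r')}+\sqrt{\rho(u-s,r')\,d(u+s,r')} .
\]
Now $\chi(0)=a(u,r')$ and $\chi(v)^2\leq a(u-v,r')\,a(u+v,r')$. Since $a$ and $d$ are non-decreasing in their second variable,
\[
a(u,r)\leq\sqrt{a(u-v,r_1)\,a(u+v,r_1)}+\int_{-v}^v\sqrt{d(u+s,r_1)\,\rho(u-s,r')}\,ds .
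\]
Average over $r'\in[r,r_1]$. By \eqref{eq.rho} and Jensen's inequality, the average of $\sqrt{\rho(u-s,r')}$ is at most $\sqrt{a(u-s,r_1)/R}$.
\end{proof}

A maximum principle turns this into exponential decay. For $\lambda\geq1$, set
\[
\Theta_\lambda=\sup_{r\geq0}\frac{e^{-10r}a(0,r)}{1+\lambda r}.
\]

\begin{prop}\label{prop.decay}
There is a constant $C_p$ such that, for $\lambda\geq C_p$ and $0\leq u\leq t_p$,
\[
a(u,1/\lambda)\leq C_p\big(\Theta_\lambda+e^{C_p\lambda}J\big)e^{-\lambda u/2}.
\]
\end{prop}

\begin{proof}
Fix a numerical constant $A\geq1$ such that
\begin{equation}\label{eq.A}
4e^{20}\big(e^{-A/6}+6A^{-1/2}\big)\leq\tfrac12,
\end{equation}
and put $K=4A^2$ and $A_1=(16A^2Ke^{Kt_p})^2$. Assume $\lambda\geq A_1$. Define
\[
\psi(u)=\lambda(e^{Ku}-1)-\sqrt{\lambda u},\qquad W(u,r)=e^{10r}(1+\lambda r+\lambda^2u^2),
\]
and
\[
S=\sup\bigg\{\frac{a(u,r)\,e^{\psi(u)}}{W(u,r)}\ :\ 0\leq u\leq t_p+1,\ r\geq0\bigg\}.
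\]
This supremum is finite, because $\tau$ and $\nabla f$ are bounded. Since $\psi(u)\geq\lambda u-1$, it suffices to prove that $S\leq C_p(\Theta_\lambda+e^{C_p\lambda}J)$. We bound the ratio defining $S$ in three ranges of $u$.

If $u\leq A_1/\lambda$, then $u\leq1$ and $\psi(u)\leq A_1e^K$. Also $a(u,r)\leq a(0,r+u)$ by \eqref{eq.energy}. So the ratio is at most $C_p\Theta_\lambda$.

If $t_p\leq u\leq t_p+1$, the ratio is at most $e^{C_p\lambda}J$ by \eqref{eq.terminal}.

It remains to show that the ratio is at most $S/2$ when $A_1/\lambda\leq u\leq t_p$. The function $\psi$ is convex, with
\[
\psi''(u)=K^2\lambda e^{Ku}+\tfrac14\lambda^{1/2}u^{-3/2}.
\]
Choose
\[
\Lambda=4K\lambda e^{Ku},\qquad v=\sqrt{A/\psi''(u)},\qquad R=A\Lambda v^2 .
\]
Bounding $\psi''(u)$ from below by its first term gives $R\leq1$ and $Kv\leq1$. Bounding it by its second term gives
\[
v^2\leq4Au^2(\lambda u)^{-1/2}\leq u^2/4,\qquad\lambda R\leq A_1^{1/2}(\lambda u)^{3/2}\leq\lambda^2u^2 .
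\]
Finally $\psi''(u)\leq\Lambda^2$, so $v\Lambda\geq1$. It follows that $|\psi'|\leq\Lambda$ and $\psi''\geq\psi''(u)/3$ on $[u-v,u+v]$. It also follows that, for $|s|\leq v$ and $r'\leq r+R+1/\lambda$, we have $W(u+s,r')\leq4e^{20}W(u,r)$. For such $s$ and $r'$, therefore,
\begin{equation}\label{eq.local}
a(u+s,r')\leq S'e^{-\psi(u+s)},\qquad\text{where }S'=4e^{20}S\,W(u,r).
\end{equation}

Apply Lemma \ref{lem.convex}. Since $\psi(u-v)+\psi(u+v)\geq2\psi(u)+A/3$, its first term is at most $S'e^{-\psi(u)-A/6}$. For the second term, divide $[-v,v]$ into intervals of a common length $h\in[\frac1{2\Lambda},\frac1\Lambda]$. On one such interval $[s_0,s_0+h]$, \eqref{eq.energy} and \eqref{eq.local} give
\begin{align*}
\int_{s_0}^{s_0+h}d(u+s,r_1)\,ds&\leq a(u+s_0,r_1+h)\leq S'e^{-\psi(u+s_0)},\\
\int_{s_0}^{s_0+h}a(u-s,r_1)\,ds&\leq e\,h\,S'e^{-\psi(u-s_0)}.
\end{align*}
By the Cauchy--Schwarz inequality and the convexity of $\psi$, this interval contributes at most $2\sqrt h\,S'e^{-\psi(u)}$ to the integral. There are $2v/h$ intervals, so the second term is at most
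\[
6v\sqrt{\Lambda/R}\;S'e^{-\psi(u)}=6A^{-1/2}S'e^{-\psi(u)}.
\]
By \eqref{eq.A}, $a(u,r)\leq\frac12S\,W(u,r)e^{-\psi(u)}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.var}]
Let $\lambda\geq C_p$. Apply Lemma \ref{lem.dual} with $t=t_p$, and cover $[0,t_p]$ by intervals of length $1/\lambda$. By \eqref{eq.terminal}, \eqref{eq.energy} and the Cauchy--Schwarz inequality,
\[
\sigma\leq C\sqrt J+\frac1{\sqrt\lambda}\sum_{0\leq j\leq\lambda t_p}\sqrt{a(j/\lambda,1/\lambda)} .
\]
Proposition \ref{prop.decay} then yields $\sigma^2\leq C_p\Theta_\lambda/\lambda+e^{C_p\lambda}J$.

Let $1\leq D\leq\lambda$. Since $a(0,r)\leq a(0,r+D/\lambda)$, \eqref{eq.initial} gives $\Theta_\lambda\leq C(\lambda\sigma^2/D+Db^2/\lambda)$. Hence
\[
\sigma^2\leq\frac{C_p}D\,\sigma^2+\frac{C_pD\,b^2}{\lambda^2}+e^{C_p\lambda}J .
\]
Choose $D$, depending only on $p$, so that the first term on the right is at most $\sigma^2/2$. We obtain a constant $C_p'$ such that $\sigma^2\leq C_p'b^2/\lambda^2+e^{C_p'\lambda}J$ for all $\lambda\geq C_p'$. The choice $\lambda=\max(C_p',\ell/C_p')$ gives \eqref{eq.main}.
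\end{proof}

\subsection{Deviation inequality}

From now on the regularity assumptions are dropped. Neither $\Var(f)$ nor $\langle X,\nabla f\rangle$ is affected by a linear change of variables, and we use this freedom to remove the dimension from \eqref{eq.main}.

Suppose that $\Sigma\leq\Id$. Replacing $X_i$ by $\sqrt{\omega_i}\,X_i$, with $\omega_i>0$, produces a covariance matrix bounded by $\operatorname{diag}(\omega_i)$ and divides $\partial_if$ by $\sqrt{\omega_i}$. Let $\omega_i$ decrease to $\|\partial_if\|_p^{2/3}$ and take $p=8/7$. Theorem \ref{thm.var} then gives a numerical constant $C_0\geq1$ such that, for convex Lipschitz $f$ and $\ell\geq1$,
\begin{equation}\label{eq.free}
\Var(f)\leq\frac{C_0}{\ell^2}\,\E\big[\langle X,\nabla f\rangle^2\big]+C_0e^\ell\Big(\sum_i\|\partial_if\|_{8/7}^{4/3}\Big)^{3/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.dev}]
Almost everywhere, $\sum_i|\partial_if|\leq1$ and $\langle x,\nabla f(x)\rangle=f(x)$. Moreover $\E[f]\geq f(0)=0$. For $t\in\R$, let $g=(f-t)_+$ and $q=\p(f>t)$. Then $g$ is convex, and $\nabla g=\mathbf 1_{\{f>t\}}\nabla f$ almost everywhere. Thus
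\[
\sum_i\|\partial_ig\|_{8/7}^{4/3}\leq\sum_i\big(\E|\partial_ig|\big)^{7/6}\leq\delta^{1/6}q .
\]
Apply \eqref{eq.free} to $g$ with $\ell=\sqrt{8C_0}+\frac18\log(e/\delta)$. Since $e^\ell\delta^{1/4}\leq C/\ell^2$,
\begin{equation}\label{eq.trunc}
\Var(g)\leq\frac{C_0}{\ell^2}\,\E\big[f^2\mathbf 1_{\{f>t\}}\big]+\frac{Cq}{\ell^2},\qquad\frac{C_0}{\ell^2}\leq\frac18 .
\end{equation}
Letting $t\to-\infty$ and writing $\E[f^2]=\Var(f)+\E[f]^2$, we get $\Var(f)\leq Cm^2/\ell^2$. This is the first assertion.

Suppose now that $0\leq t\leq2m$ and $q\leq1/2$. Then $\Var(g)\geq\frac12\E[g^2]$ by the Cauchy--Schwarz inequality, and $\E[f^2\mathbf 1_{\{f>t\}}]\leq2\E[g^2]+2t^2q$. So \eqref{eq.trunc} implies $\E[g^2]\leq s^2q$, where $s=Cm/\ell$ and $C$ is taken large enough that also $\Var(f)\leq s^2$. By Markov's inequality,
\[
\p(f>t+2s)\leq\tfrac14\,\p(f>t).
\]
Chebyshev's inequality gives $\p(f>\E[f]+2s)\leq1/4$. By induction, $\p(f>\E[f]+2ks)\leq4^{-k}$ for every integer $k\geq0$ with $2ks\leq m$.

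For the lower tail, the function $t\mapsto\p(f\leq t)$ is log-concave by Pr\'ekopa's theorem. It is at least $3/4$ at $\E[f]+2s$ and at most $1/4$ at $\E[f]-2s$. It is therefore at most $3^{-k}$ at $\E[f]-(2+4k)s$, for every $k\geq0$.

Altogether, $\p(|f-\E[f]|\geq\varepsilon m)\leq Ce^{-c\varepsilon m/s}$ for $0<\varepsilon\leq1$, and $m/s\geq c\log(1/\delta)$.
\end{proof}

\section{Applications}

\subsection{Extreme theory and symmetric norms}

To deduce Theorem \ref{thm.max} from Theorem \ref{thm.dev}, we need to know that no coordinate has a large influence. The law of $X$ has no symmetry, so this requires an argument.

\begin{proof}[Proof of Theorem \ref{thm.max}]
If $f$ is a symmetric norm, normalize it by $f(1,\dots,1)=1$ and set $Y_i=|X_i|$. Then $f(x)\leq\max_i|x_i|$, so the dual unit ball is contained in the unit ball of $\ell_n^1$. If $f$ is the maximum, set $Y_i=X_i$. In both cases $f$ has the form required in Theorem \ref{thm.dev}.

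A log-concave density on $\R$ with variance one is bounded by $1$ (cf. \cite{LV}). Hence $\E[f]\geq c$. Indeed, for a norm, Jensen's inequality gives $\E[f]\geq\E|X_1|\geq1/4$. For the maximum, $\E[f]\geq\frac12\E|X_1-X_2|\geq\sqrt2/8$. Thus $m\leq C\,\E[f]$.

Let $q=n^{-1/10}$ and choose $z$ such that $\p(Y_1>z)=q$. Let $N$ be the number of indices $j$ with $Y_j>z$, and let
\[
G=\sum_{j=1}^n\min\big((Y_j-z)_+,1\big)\leq N .
\]
The density of $Y_1$ is at most $2$, so $\E[G]\geq nq^2/4$. As $G$ is a $\sqrt n$-Lipschitz function of $X$, \eqref{eq.lip} gives $\Var(G)\leq\sqrt2\,n^{3/2}$. By Chebyshev's inequality,
\[
\p(N<nq^2/8)\leq Cn^{-1/2}q^{-4}=Cn^{-1/10}.
\]

Almost surely, $Y_j>Y_i$ implies $|\partial_jf(X)|\geq|\partial_if(X)|$. This is clear for the maximum. For a norm, it holds because $\nabla f(X)$ maximizes $\langle\cdot,X\rangle$ over the dual ball, which is invariant under signed permutations. Since $\sum_j|\partial_jf|\leq1$, we get $N\,|\partial_if(X)|\leq1$ on the event $\{Y_i\leq z\}$. Therefore, for every $i$,
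\[
\E|\partial_if|\leq q+Cn^{-1/10}+\frac8{nq^2}\leq Cn^{-1/10}.
\]
Apply Theorem \ref{thm.dev} with $\delta=\min(1,Cn^{-1/10})$, and note that $\log(e/\delta)\geq c\log n$.
\end{proof}

\begin{rem}
In particular, Theorem \ref{thm.max} applies to all the $\ell^p$ norms, $1\leq p\leq\infty$, with constants that do not depend on $p$. For standard Gaussian vectors, finer bounds on these variances are given in \cite{PVZ}, and deviation bounds of the form $Cn^{-c\varepsilon}$ for unconditional norms in the $\ell$-position are proved in \cite{Tik}.
\end{rem}

\subsection{Correlated coordinates and Gibbs measures}

Call $X$ \emph{homogeneous} if its law is invariant under a transitive group of permutations of the coordinates. A stationary field on a discrete torus is an example. For such vectors, isotropy can be replaced by a polynomial bound on the mean square covariance.

\begin{prop}\label{prop.homog}
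Let $X$ be centred, log-concave and homogeneous, with $n\geq2$. Assume that $\|\Sigma\|_{\HS}\leq n^{1-\eta}$ for some $0<\eta\leq1$. Then
\[
\sqrt{\Var(M_n)}\leq C_\eta\,\frac{1+\E[M_n]}{\log n}.
\]
\end{prop}

\begin{proof}
Define $p$ by $2-2/p=\eta/2$. For $f(x)=\max_ix_i$, homogeneity gives $\|\partial_if\|_p=n^{-1/p}$. Hence \eqref{eq.main} yields
\[
\Var(M_n)\leq C_p\bigg(\frac{\Var(M_n)+\E[M_n]^2}{\ell^2}+e^\ell n^{-\eta/2}\bigg).
\]
It remains to take $\ell=1+\sqrt{2C_p}+\frac\eta4\log n$.
\end{proof}

As a consequence, for $\alpha\geq2$, the bound \eqref{eq.alpha} persists under any homogeneous convex interaction, whatever its strength or range.

\begin{cor}
Let $\alpha\geq2$ and $n\geq2$. Let $U:\R^n\to\R$ be convex and invariant under a transitive group of permutations. If $X$ has density proportional to $\exp(-\sum_i|x_i|^\alpha/\alpha-U(x))$, then
\[
\Var(M_n)\leq C_\alpha(\log n)^{2/\alpha-2},
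\]
where $C_\alpha$ does not depend on $U$.
\end{cor}

\begin{proof}
By Clarkson's inequality, the potential satisfies
\[
V(x)+V(y)-2V\Big(\frac{x+y}2\Big)\geq c_\alpha\sum_i|x_i-y_i|^\alpha .
\]
Let $\bar X=X-\E[X]$ and $\alpha'=\alpha/(\alpha-1)$. As in \cite{BL}, apply the Pr\'ekopa--Leindler inequality to the two functions $e^{\pm\langle\theta,x\rangle-V(x)}$. Together with Jensen's inequality, this gives
\[
\E e^{\langle\theta,\bar X\rangle}\leq\E e^{\langle\theta,X\rangle}\,\E e^{-\langle\theta,X\rangle}\leq\exp\Big(C_\alpha\sum_i|\theta_i|^{\alpha'}\Big),\qquad\theta\in\R^n .
\]
It follows that $\E[\max_i\bar X_i]\leq C_\alpha(\log n)^{1/\alpha}$ and that $\langle\Sigma\theta,\theta\rangle\leq C_\alpha(\sum_i|\theta_i|^{\alpha'})^{2/\alpha'}$. So $\Sigma$ has trace at most $C_\alpha n$ and operator norm at most $C_\alpha n^{1-2/\alpha}$, whence $\|\Sigma\|_{\HS}\leq C_\alpha n^{1-1/\alpha}$. Apply Proposition \ref{prop.homog}, with $\eta=1/\alpha$, to a constant multiple of $\bar X$. Since all the $X_i$ have the same mean, centring does not change $\Var(M_n)$.
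\end{proof}

\section{Remarks and comparison with existing literature}

\subsection{Optimality}

For independent coordinates with density proportional to $e^{-|x|^\alpha/\alpha}$, $\alpha\geq1$, classical Extreme theory gives
\[
\frac{\sqrt{\Var(M_n)}}{\E[M_n]}\sim\frac{\pi}{\sqrt6\,\alpha\log n}.
\]
The order $1/\log n$ in Theorem \ref{thm.max} is thus attained for every fixed $\alpha$.

None of the three hypotheses on $X$ can be removed. In the following examples, $G_0,G_1,\dots$ are independent standard Gaussian variables.
\begin{enumerate}
\item Take independent standardized coordinates, one exponential and the others uniform. The vector is isotropic and log-concave, and both $\E[M_n]$ and $\Var(M_n)$ have order one.
\item The coordinates $X_i=(G_0+G_i)/\sqrt2$ are identically distributed and jointly log-concave. Here $\Var(M_n)\geq1/2$, while $\E[M_n]\leq\sqrt{\log n}$.
\item Let $X_i=\zeta G_i$, where $\zeta$ is independent of the $G_i$, takes two positive values and satisfies $\E[\zeta^2]=1$. The vector is isotropic and exchangeable, and the relative fluctuations of $M_n$ have order one.
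\end{enumerate}

Theorem \ref{thm.max} is only an upper bound, and particular laws, such as the uniform measure on a cube, have much smaller fluctuations. Our bound on the lower tail is exponential. We do not obtain the double exponential decay of the Gumbel law, which is discussed for independent samples in \cite{Tan}.

\subsection{Comparison with existing literature}

\subsubsection{Transport on the line and R\'enyi's representation}
The bounds of Tanguy \cite{Tan} and of Boucheron and Thomas \cite{BT} are expressed through the hazard function. For independent samples they can be more precise than Theorem \ref{thm.max}, and \cite{BT} also treats the other order statistics. Both arguments depend on the product structure.

\subsubsection{Talagrand's inequality}
Cordero-Erausquin and Ledoux \cite{CEL} extended Talagrand's inequality to a class which includes the log-concave measures satisfying a Euclidean logarithmic Sobolev inequality. According to the recent preprint \cite{OAI}, these include all subgaussian log-concave measures, with a dimension-free constant. That inequality applies to non-convex functions as well, and it gains one logarithm over the Euclidean energy $\E|\nabla f|^2$. For the maximum it yields at best the logarithmic Sobolev constant divided by $\log n$. Theorem \ref{thm.var} is restricted to convex functions. In exchange, it needs no assumption on the tails, and it gains the square of a logarithm over the linearly invariant quantity $\E[\langle X,\nabla f\rangle^2]$. So hypercontractivity does reach the range $\alpha>2$ of \eqref{eq.alpha}, provided that the semigroup is supplied by Optimal Transport.

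\subsubsection{The Kannan--Lov\'asz--Simonovits inequality}
The bound $\Var(M_n)\leq C$ given by \cite{BKL,BaK} matches Theorem \ref{thm.max} only when $\E[M_n]$ has the largest possible order, namely $\log n$. Theorem \ref{thm.max} is stronger as soon as $\E[M_n]=o(\log n)$. Our proofs do not use that inequality: the much weaker Lemma \ref{lem.HS} is sufficient.

\end{document}
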